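# Regret to the Best vs. Regret to the Average: The Sharp Frontier for Any Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the regret to the best of $N$ experts can be over $T$ trials when the regret to the average expert may not exceed $B$. For $N>2$, the answer was known up to a constant factor. Let $B\le\sqrt T/e$ and define $\Lambda$ by $\Lambda e^{\Lambda}=\sqrt T/B$. We show that whenever $\Lambda+\ln N\le\sqrt T$, the optimal regret to the best is
$$\Big(1-\frac1N\Big)\sqrt{\frac T2}\,\Big(\sqrt\Lambda+\sqrt{\Lambda+\ln N}\Big)\;\pm\;O\Big(\sqrt{T/\Lambda}\Big),$$
with an absolute constant in the error term. For constant regret to the average, the error is $o(\sqrt T)$ uniformly in $N$. We obtain the same precision when the average is replaced by any fixed distribution over experts, and we attain the leading term without knowledge of $T$. The algorithm uses one potential per expert, measured from a moving reference level. The lower bound couples $N$ fair random walks so that their large deviations occur inside a single rare event.

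## 1 Introduction

For $N$ experts with gains in $[0,1]$, Exponential Weights (EW) has regret at most $\sqrt{T\ln N/2}$ to the best expert, and the constant is optimal for large $T$ and $N$ [2]. Even-Dar, Kearns, Mansour and Wortman [1] asked what it costs to guarantee, in addition, constant regret to the average of the experts or to another fixed mixture. Their *Phased Aggression* algorithm does so with regret $O(\sqrt{T\log N}(\log T+\log\log N))$ to the best, and they showed that $\Omega(\sqrt{T\log T})$ is unavoidable. Kapralov and Panigrahy [3] then found the correct order, $\sqrt{T\log(NT)}$.

In this paper we find the frontier itself, including its leading constant and its next terms, for any number of experts.

The usual way to handle many experts is to run EW and then combine it with the average by a two-expert rule. The two regrets add. Even with the optimal two-expert rule, this gives about $\sqrt{T\ln T}+\sqrt{T\ln N/2}$ when $N$ is large.

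Why should one do better? The best expert can get far ahead of the average in two ways: the crowd can fall, or one expert can rise. Informally, to keep its regret to the average below $B$, an algorithm must tolerate every fluctuation that fair coins produce with probability about $e^{-\Lambda}$. The fall of the crowd is one event, and it has that probability at depth $\sqrt{T\Lambda/2}$. A rise can happen in $N$ ways, and it has that probability at height $\sqrt{T(\Lambda+\ln N)/2}$. We prove that the frontier is the sum of these two distances, multiplied by $1-1/N$ because the best expert is itself part of the average. Figure 1 compares this with earlier guarantees.

| Method | Regret to best, given $O(1)$ regret to average | Coefficient of $\sqrt{T\ln T}$ at $N=T$ |
|---|---|---|
| Phased Aggression [1] | $O(\sqrt{T\log N}(\log T+\log\log N))$ | unbounded |
| Kapralov and Panigrahy [3] | $O(\sqrt{T\log(NT)})$ | unspecified |
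| $(\mathcal A,\mathcal B)$-Prod [4] with EW | $2\sqrt{T\ln T}+\sqrt{T\ln N/2}$ | $2.71$ |
| Optimal two-expert rule [5, 6] with EW | $(1+o(1))\sqrt{T\ln T}+\sqrt{T\ln N/2}$ | $1.71$ |
| **This paper, upper and lower bound** | $(1-\frac1N)\sqrt{T/2}\,(\sqrt\Lambda+\sqrt{\Lambda+\ln N})\pm o(\sqrt T)$ | $\frac{1+\sqrt3}2\approx1.37$ |

**Fig. 1.** Earlier guarantees and the frontier. Here $\Lambda=\frac12\ln T-\ln\ln T+O(1)$.

Our upper bound comes from an algorithm called *Balance*. It accepts any benchmark distribution and any prior over the experts, and its guarantee has explicit constants. A second instantiation needs no horizon and, for fixed $B$, loses only $o(\sqrt T)$.

Our lower bound applies to all algorithms. For every benchmark and every prior, it shows that the guarantees of *Balance* cannot be improved for all experts at once by more than the error term. The absolute constant in this bound is very large, and we have not tried to reduce it.

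**Related Work:** The closest results for general $N$ are those of Kapralov and Panigrahy [3], which are optimal up to constant factors, and of Sani, Neu and Lazaric [4]. Sharp results are known for two experts. Cover [5] characterized the achievable payoffs in binary prediction, and Koolen [6] found the exact two-expert Pareto frontier. Andoni and Panigrahy [7] treated discounted payoffs. Zhang and Ramdas [8] recently gave an efficient one-dimensional algorithm that attains the optimal trade-off up to additive $O(\log T)$ terms. Our contribution concerns $N\ge3$. In other directions, Hu, Cai and Vlatakis-Gkaragkounis [9] combine baseline safety with stochastic adaptivity up to logarithmic factors. With no constraint on the average, the leading term $\sqrt{T\ln N/2}$ has recently been attained without a horizon; see the discussion in [10].

Several of our tools are borrowed. Deriving regret bounds from a potential that lower-bounds the algorithm's gain is standard [5, 11]. The choice of the reference level is a fixed-point step in the style of defensive forecasting [12, 13]. Bounding a maximum by a sum of hinge functions goes back to Lai and Robbins [14]. The mixture over learning rates in Section 4.3 follows [13, 15], and Section 4.2 uses an inequality of Pinelis [16]. The lower bound starts from Cover's observation that no algorithm profits from fair coins, and it uses Doob's conditioning of a random walk on its endpoint.

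## 2 Preliminaries

There are $N\ge2$ experts. At time $t$, an algorithm $A$ picks a distribution $p_t$, observes gains $g_{i,t}\in[0,1]$, and receives $g_{A,t}=\sum_ip_{i,t}g_{i,t}$. Cumulative gains are written $G_{i,t}$ and $G_{A,t}$. For a distribution $D$ over the experts, $G_{D,t}=\sum_iD(i)G_{i,t}$. Regrets are worst-case over gain sequences:
$$R_{i,A,T}=\sup\,(G_{i,T}-G_{A,T}),\qquad R_{D,A,T}=\sup\,(G_{D,T}-G_{A,T}),\qquad R_{best,A,T}=\max_iR_{i,A,T}.$$
They are all nonnegative. A randomized algorithm judged by its expected gain can be replaced by its mean, so we consider deterministic algorithms. The quantity of interest is
$$R^*_D(T,B)=\inf\{R_{best,A,T}:R_{D,A,T}\le B\}.$$
We write $R^*_{avg}$ when $D$ is uniform.

Unless stated otherwise, $0<B\le\sqrt T/e$, and $\Lambda\ge1$ solves $\Lambda e^\Lambda=\sqrt T/B$. In particular, $B\le\sqrt{T/\Lambda}$. Define
$$F(k)=\sqrt{T/2}\,\big(\sqrt\Lambda+\sqrt{\Lambda+k}\big),\qquad \mathrm{err}=\sqrt{T/\Lambda}+\frac{(\Lambda+\ln N)^{3/2}}{\sqrt T}.$$
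If $\Lambda+\ln N\le\sqrt T$, then $\mathrm{err}\le2\sqrt{T/\Lambda}$.

A *prior* is a strictly positive probability vector $\pi$ on $\{i:D(i)<1\}$. This set contains every expert unless $D$ is a point mass. We write $k_i=\ln(1/\pi_i)$ and $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 The Frontier

For $r\ge\max_i(1-D(i))F(0)$ and each $i$ with $D(i)<1$, define $\pi_i(r)\in(0,1]$ by
$$(1-D(i))\,F\big(\ln(1/\pi_i(r))\big)=r.$$
The sum $\sum_i\pi_i(r)$ is continuous and strictly decreasing. It starts at a value of at least $1$ and tends to $0$. Let $r_D$ be the unique point at which it equals $1$. For uniform $D$ we get $r_D=(1-1/N)F(\ln N)$, and for a point mass we get $r_D=F(\ln(N-1))$.

**Theorem 1.** *There is an absolute constant $C$ such that for all $N\ge2$, all $T$, all $0<B\le\sqrt T/e$ and every distribution $D$,*
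$$r_D-C\cdot\mathrm{err}\;\le\;R^*_D(T,B)\;\le\;r_D+2\sqrt{T/\Lambda}.$$
*In particular, if $\Lambda+\ln N\le\sqrt T$, then*
$$R^*_{avg}(T,B)=\Big(1-\frac1N\Big)\sqrt{\frac T2}\,\Big(\sqrt\Lambda+\sqrt{\Lambda+\ln N}\Big)\pm O\big(\sqrt{T/\Lambda}\big).$$

*Proof.* Apply Theorems 2 and 4 below with the prior $\pi(r_D)$. If an expert has $D(i)=1$, the regret to it is at most $B\le\sqrt{T/\Lambda}$. □

Halving $B$ increases $F(k)$ by $\Theta(\sqrt{T/\Lambda})$. The error in the last formula therefore corresponds to an absolute constant factor in $B$.

**Corollary 1.** *As $T\to\infty$, the following hold.*

*(a) Uniformly over $N$ with $\ln^2N\le\ln T$,*
$$R^*_{avg}(T,1)=\Big(1-\frac1N\Big)\sqrt{T\big(\ln(NT)-2\ln\ln T+O(1)\big)}.$$

*(b) If $N=\lceil T^\alpha\rceil$ for a fixed $\alpha>0$, then $R^*_{avg}(T,1)\sim\frac12\big(1+\sqrt{1+2\alpha}\big)\sqrt{T\ln T}$.*

*Proof.* Here $\Lambda=\frac12\ln T-\ln\ln T+O(1)$, which gives (b). For (a), note that $F(k)^2=T(2\Lambda+k-O(k^2/\Lambda))$. In this range, an additive error $O(\sqrt{T/\Lambda})$ changes the square by $O(T)$. □

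In the range of (a), the frontier is below $\sqrt{T\ln T}+O(\sqrt T)$. The additive term $\sqrt{T\ln N/2}$ of the two-stage approach is therefore unnecessary.

## 4 Achieving the Frontier via a Moving Reference

We first give a general algorithm built from one-dimensional potentials. We then choose the potentials, first for a known horizon and then for an unknown one.

### 4.1 The Balance Algorithm

Call a sequence $(f_t)$ of convex functions $\mathbb R\to\mathbb R$ *admissible* if, for all $t\ge1$, $x\in\mathbb R$ and $q\in[0,1]$,
$$q\,f_t(x+1-q)+(1-q)\,f_t(x-q)\le f_{t-1}(x).\tag{1}$$
Admissibility is preserved by nonnegative combinations and by adding a fixed linear function. It is also preserved by the reflection $x\mapsto-x$, as one sees by exchanging $q$ and $1-q$.

The algorithm takes admissible sequences $f^0,f^1,\dots,f^N$ of nonnegative, nondecreasing functions. The sequence $f^0$ responds to a fall of the crowd, and $f^i$ responds to a rise of expert $i$. Define
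$$\phi_{i,t}(x)=\inf_{x'\ge x}\Big\{D(i)\big(x'+f^0_t(-x')\big)+(1-D(i))\,f^i_t(x')\Big\}.$$
This function is nondecreasing, and it is finite because it is at least $D(i)x$. It is convex, being a partial minimum of a jointly convex function, and hence it is continuous. The sequence $(\phi_{i,t})_t$ is also admissible: the left side of (1) at $x$ is at most the corresponding expression for the function in braces at any $x'\ge x$, and the functions in braces are admissible.

> **Balance**$(D,f^0,\dots,f^N)$
>
> Set $\Gamma_0=0$. For $t=1,2,\dots$:
>
> 1. Let $x_{i,t-1}=G_{i,t-1}-\Gamma_{t-1}$.
> 2. Let $w_i(q)=\phi_{i,t}(x_{i,t-1}+1-q)-\phi_{i,t}(x_{i,t-1}-q)$ and $W(q)=\sum_iw_i(q)$.
> 3. If $W(0)\le1$, set $q_t=0$. Otherwise, if $W(1)\ge1$, set $q_t=1$. Otherwise choose $q_t\in(0,1)$ with $W(q_t)=1$.
> 4. Play $p_{i,t}=w_i(q_t)/W(q_t)$, or any distribution if $W(q_t)=0$.
> 5. Set $\Gamma_t=\Gamma_{t-1}+q_t$.

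**Fig. 2.** The *Balance* algorithm. The root in step 3 exists by continuity.

**Lemma 1.** *Let $A$ be* Balance, *and let $b=f^0_0(0)+\sum_i(1-D(i))f^i_0(0)$. Then $R_{D,A,t}\le b$ for every $t$. If $f^0_t(x)\ge x-a_0$ and $f^i_t(x)\ge x-a_i$ for all $x\le t$, then*
$$R_{i,A,t}\le(1-D(i))(a_0+a_i)+b.$$

*Proof.* We have $x_{j,t}=x_{j,t-1}+g_{j,t}-q_t$. By convexity and then (1),
$$\phi_{j,t}(x_{j,t})\le\phi_{j,t}(x_{j,t-1}-q_t)+g_{j,t}w_j(q_t)\le\phi_{j,t-1}(x_{j,t-1})+w_j(q_t)(g_{j,t}-q_t).$$
In each case of step 3, the last term is at most $p_{j,t}(g_{j,t}-q_t)$. In the first case, $w_j(q_t)\le p_{j,t}$ and $g_{j,t}-q_t\ge0$. In the second, both inequalities are reversed. In the third, $w_j(q_t)=p_{j,t}$. Summing over experts and times, and using $\sum_j\phi_{j,0}(0)\le b$, gives
$$G_{A,t}+b\ge\Gamma_t+\sum_j\phi_{j,t}(x_{j,t}).\tag{2}$$
Since $\phi_{j,t}(x)\ge D(j)x$, the right side is at least $G_{D,t}$. This proves the first claim.

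For the second claim, note that $|x_{j,t}|\le t$. Every $x'\ge x_{j,t}$ thus satisfies $x'+f^0_t(-x')\ge-a_0$, so $\phi_{j,t}(x_{j,t})\ge-D(j)a_0$. We use this for $j\ne i$. For expert $i$, monotonicity of $f^i_t$ gives
$$\phi_{i,t}(x_{i,t})\ge D(i)x_{i,t}+(1-D(i))f^i_t(x_{i,t})\ge x_{i,t}-(1-D(i))a_i.$$
The right side of (2) is therefore at least $G_{i,t}-(1-D(i))(a_0+a_i)$. □

### 4.2 A Known Horizon

We use the one-step case of Theorem 2.1 of Pinelis [16]. It states that if $X$ has mean zero and lies in an interval of length $1$, and $\xi$ is standard normal, then
$$\mathbb E(x+X)_+^5\le\mathbb E(x+\xi/2)_+^5\qquad\text{for all }x\in\mathbb R.\tag{3}$$

**Theorem 2.** *For every distribution $D$ and prior $\pi$, there is an instantiation $A$ of* Balance *with $R_{D,A,T}\le B$ and, for every $i$ with $D(i)<1$,*
$$R_{i,A,T}\le(1-D(i))\,F(k_i)+2\sqrt{T/\Lambda}.$$

*Proof.* For $\lambda\ge1$ and $0\le t\le T$, put $h=\frac18\sqrt{T/\lambda}$ and
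$$\psi^\lambda_t(x)=\frac1{5^5h^4}\,\mathbb E\Big(x-\sqrt{T\lambda/2}+\tfrac12\sqrt{T-t}\;\xi\Big)_+^5.$$
These functions are nonnegative, nondecreasing and convex. They are admissible by (3), since the variances of independent normal variables add.

For $s\ge0$, the inequality of arithmetic and geometric means gives $sh^4\le((s+4h)/5)^5$. Hence, for all $x$,
$$\psi^\lambda_T(x)\ge x-\sqrt{T\lambda/2}-\tfrac12\sqrt{T/\lambda}.\tag{4}$$
To bound the initial value, we use
$$\mathbb E\big(\xi-\sqrt{2\lambda}\big)_+^5\le\frac{e^{-\lambda}}{\sqrt{2\pi}}\int_0^\infty s^5e^{-s\sqrt{2\lambda}}\,ds=\frac{15\,e^{-\lambda}}{\sqrt{2\pi}\,\lambda^3}.$$
Multiplying by $(\sqrt T/2)^5/(5^5h^4)=128\sqrt T\lambda^2/3125$ gives
$$\psi^\lambda_0(0)\le\frac{1920}{3125\sqrt{2\pi}}\cdot\frac{\sqrt T\,e^{-\lambda}}\lambda\le\frac{\sqrt T\,e^{-\lambda}}{4\lambda}.\tag{5}$$

Run *Balance* with $f^0=\psi^\Lambda$ and $f^i=\psi^{\Lambda+k_i}$, taking $f^i=0$ if $D(i)=1$. By (5), $f^0_0(0)\le B/4$ and $f^i_0(0)\le\pi_iB/4$, so $b\le B/2$. Lemma 1 and (4) give $R_{D,A,T}\le B/2$ and
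$$R_{i,A,T}\le(1-D(i))F(k_i)+\sqrt{T/\Lambda}+B/2.$$
The theorem follows from $B\le\sqrt{T/\Lambda}$. □

### 4.3 An Unknown Horizon

**Theorem 3.** *Let $B>0$ and $\lambda_t=\max\{1,\ln(4\sqrt t\,\ln^2(14\sqrt t)/B)\}$. For every $D$ and $\pi$, there is an instantiation $A$ of* Balance *such that for all $t\ge1$ we have $R_{D,A,t}\le B$ and, for every $i$ with $D(i)<1$,*
$$R_{i,A,t}\le(1-D(i))\sqrt{t/2}\,\big(\sqrt{\lambda_t}+\sqrt{\lambda_t+k_i}\big)+B.$$

*Proof.* Let
$$\chi_t(x)=\int_0^5e^{\eta x-\eta^2t/8}\,\frac{d\eta}{\eta\ln^2(5e/\eta)}.$$
This sequence is admissible by Hoeffding's lemma, and $\chi_0(0)=1$.

Fix $\lambda\ge1$, put $a=\sqrt{t\lambda/2}$, and let $a\le x\le t$. Restrict the integral to $4x/t\le\eta\le4x/t+1/\sqrt t$. On this interval $1/\sqrt t\le\eta\le\min(5,8x/t)$, and the exponent is at least $2x^2/t-1/8$. Apply $e^s\ge es$ with $s=2x^2/t-\lambda\ge2x(x-a)/t$ to get
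$$\chi_t(x)\ge\frac{\sqrt t\;e^{2x^2/t-1/8}}{8x\ln^2(14\sqrt t)}\ge\frac{e^\lambda(x-a)}{2\sqrt t\,\ln^2(14\sqrt t)}.$$
Take $f^0=B\chi/2$ and $f^i=B\pi_i\chi/2$. Then Lemma 1 applies with $b\le B$, $a_0=\sqrt{t\lambda_t/2}$ and $a_i=\sqrt{t(\lambda_t+k_i)/2}$. □

For fixed $B$ we have $\lambda_T=\Lambda+O(\ln\ln T)$. Not knowing the horizon thus costs $O(\sqrt{T/\ln T}\,\ln\ln T)=o(\sqrt T)$, uniformly in $N$, $D$ and $\pi$.

## 5 A Matching Lower Bound

We now show that Theorem 2 is tight for every benchmark and every prior.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every distribution $D$, every prior $\pi$ and every algorithm $A$ with $R_{D,A,T}\le B$, some expert $i$ with $D(i)<1$ has*
$$R_{i,A,T}\ge(1-D(i))\,F(k_i)-C\cdot\mathrm{err}.$$

The proof constructs a random sequence in which each gain is a fair coin given the past, so that no algorithm beats $D$ in expectation. The sequence is driven by a common random walk $Y$, which ends above a level $u$ with small probability. Each expert runs a *trial*, in which it tries to make its own chance of reaching a higher level $v_i$ equal to the chance that $Y$ reaches $u$. The first expert to succeed copies $Y$ from then on, and all the others move against $Y$. If $Y$ does reach $u$, the winner ends about $u+v_i$ above the crowd.

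Two properties are needed. Given that $Y$ reaches $u$, some trial must succeed with constant probability. Most trials must also end early, because an expert that is still in its trial is not falling with the crowd. One martingale per expert gives both properties.

### 5.1 Proof of Theorem 4

Let $S_n$ be a sum of $n$ independent uniform signs. For integers $a\equiv n\pmod 2$, let $H_n(a)=\Pr(S_n\ge a)$. For $n\ge1$ and $a\le n$, define
$$\vartheta_n(a)=\mathbb E[S_n\mid S_n\ge a]/n.$$
This number lies in $[0,1]$, is nondecreasing in $a$, and is at least $a/n$. By symmetry it is the conditional mean of the first sign, so Bayes' rule gives
$$H_{n-1}(a-y)=H_n(a)\,(1+\vartheta_n(a)\,y),\qquad y=\pm1.\tag{6}$$
We will also use
$$\frac{\Pr(S_T=s+2)}{\Pr(S_T=s)}=\frac{T-s}{T+s+2}.\tag{7}$$
The first lemma is a standard binomial estimate.

**Lemma 2.** *There is an absolute $c_0>0$ such that, for $2\le\lambda\le c_0T$, there are integers $a(\lambda)\equiv T\pmod2$, nondecreasing in $\lambda$, with*
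$$\sqrt{T\lambda}\le a(\lambda)\le T/40,\qquad a(\lambda)\ge\sqrt{2T\lambda}\,(1-\lambda/T),\qquad H_T(a(\lambda))=\Theta\big(e^{-\lambda}/\sqrt\lambda\big).$$

*Proof.* Let $J(x)=\frac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]$. Its power series gives $x^2/2\le J(x)\le x^2(1+x^2)/2$. The positive solution $a^\circ$ of $TJ(a^\circ/T)=\lambda$ therefore satisfies
$$\frac{2T\lambda}{1+2\lambda/T}\le(a^\circ)^2\le2T\lambda.$$
Let $a=a(\lambda)$ be the least integer of the correct parity with $a\ge a^\circ$. For small $c_0$, the first two claims follow.

Since $TJ(a/T)=\lambda+O(1)$, Stirling's formula gives $\Pr(S_T=a)=\Theta(e^{-\lambda}/\sqrt T)$. The ratio (7) is at most $1-a/T$ for $s\ge a$, and at least $1-8a/T$ for $a\le s\le3a$. As $a^2\ge T$, the latter range covers the first $\lceil T/a\rceil$ terms of the tail. Hence $H_T(a)=\Theta(T/a)\Pr(S_T=a)$. □

**The construction.** Fix a set $I$ of experts and integers $u$ and $(v_i)_{i\in I}$, all of the same parity as $T$, with
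$$\sqrt{2T}\le u\le T/40,\qquad u\le v_i\le T.$$
Their values are chosen at the end of the proof. Put
$$\mu=\frac uT,\qquad m_i=\frac{H_T(v_i)}{H_T(u)},\qquad t_0=\frac{256}{\mu^2},\qquad t_1=\Big\lceil\frac T{80}\Big\rceil,\qquad\gamma_t=\frac{128}{\mu(t+t_0)}.$$
Then $\gamma_t\le\mu/2$ and $\sum_{t\ge1}\gamma_t^2\le64$.

Let $y_1,\dots,y_T$ be independent uniform signs with partial sums $Y_t$, and let $\mathcal E=\{Y_T\ge u\}$. Define
$$P_t=H_{T-t}(u-Y_t),\qquad\theta_t=\vartheta_{T-t+1}(u-Y_{t-1}),$$
the latter as long as $P_{t-1}>0$. Thus $P_t$ is the probability of $\mathcal E$ given the first $t$ signs.

Call step $t$ *regular* if $\theta_t\le20\mu$ and, in case $t\le t_1$, also $\theta_t\ge\mu/2$. Set $\beta_t=\theta_t-\gamma_t$ at regular steps $t\le t_1$, and $\beta_t=\theta_t$ at all other steps. Then $0\le\beta_t\le\theta_t$. The small decrease $\gamma_t$ is what makes most trials end early.

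The trial of expert $i$ is a walk $Z_{i,t}$ with $Z_{i,0}=0$ and steps $z_{i,t}=\pm1$. Define
$$P_{i,t}=H_{T-t}(v_i-Z_{i,t}),\qquad\theta_{i,t}=\vartheta_{T-t+1}(v_i-Z_{i,t-1}).$$
As long as $P_t>0$, also define
$$M_{i,t}=\frac{P_{i,t}/P_{i,0}}{\prod_{s\le t}(1+\beta_sy_s)},\qquad L_t=\frac{P_t/P_0}{\prod_{s\le t}(1+\beta_sy_s)}.$$
By (6), the numerators equal $\prod_{s\le t}(1+\theta_{i,s}z_{i,s})$ and $\prod_{s\le t}(1+\theta_sy_s)$. The denominators are positive because $P_t>0$ and $0\le\beta_s\le\theta_s$. Figure 3 gives the full procedure.

> **GenerateFairSeq**$(u,(v_i)_{i\in I})$
>
> 1. For each $i\in I$, run a trial with its own independent randomness. At $t=0,1,\dots$, apply the first rule that fits:
>    - If $P_t=0$, stop with *failure*.
>    - If $P_{i,t}=P_t$, stop with *success*.
>    - If $M_{i,t}\le1/2$, stop with *failure*.
>    - Otherwise set $z_{i,t+1}=y_{t+1}$ with probability $\frac12(1+\beta_{t+1}/\theta_{i,t+1})$, and $z_{i,t+1}=-y_{t+1}$ with the remaining probability.
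> 2. Let $\tau_i$ be the time at which trial $i$ stops, with $\tau_i=0$ for $i\notin I$.
> 3. Let $\tau^*$ be the earliest time of a success, or $T$ if there is none. The *winner* $i^*$ is the least index that succeeds at that time, if any. Put $\sigma_i=\min(\tau_i,\tau^*)$.
> 4. For $t\le\sigma_i$, set $\varepsilon_{i,t}=z_{i,t}$. For $t>\sigma_i$, set $\varepsilon_{i,t}=y_t$ if $i$ is the winner, and $\varepsilon_{i,t}=-y_t$ otherwise.
> 5. Output $g_{i,t}=(1+\varepsilon_{i,t})/2$.

**Fig. 3.** The random gain sequence. We use the convention $0/0=0$.

The procedure is well defined. The gap $(v_i-Z_{i,t})-(u-Y_t)$ is even, starts nonnegative and changes by at most $2$ per step, and the trial stops if it reaches zero. While the trial continues, the gap is therefore positive and $P_{i,t}>0$. Hence $\theta_{i,t+1}$ exists and
$$\theta_{i,t+1}\ge\theta_{t+1}\ge\beta_{t+1}.\tag{8}$$
Every trial stops by time $T$, since $P_T$ and $P_{i,T}$ lie in $\{0,1\}$.

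Let $\mathcal F_t$ be generated by all the randomness of the first $t$ steps. The $\tau_i$ and $\sigma_i$ are stopping times, and whether $i$ is the winner is known at time $\sigma_i$. Each $\varepsilon_{i,t}$ is $y_t$ multiplied by a sign that, given $\mathcal F_{t-1}$, is independent of $y_t$. Thus $\mathbb E[g_{i,t}\mid\mathcal F_{t-1}]=1/2$, and every algorithm satisfies
$$\mathbb E[G_{A,T}-G_{D,T}]=0.\tag{9}$$

Write $Q=\Pr(\cdot\mid\mathcal E)$. Conditioning on $\mathcal E$ does not affect the private randomness of the trials, and $\mathbb E_Q[y_t\mid\mathcal F_{t-1}]=\theta_t$. On $\mathcal E$, let $\zeta$ be the largest $t\le T$ such that steps $1,\dots,t$ are all regular. It is a stopping time, because $\theta_t$ is known at time $t-1$.

Put $K=10e^{86}$. Call a path $y\in\mathcal E$ *good* if $\zeta=T$ and $\max_tL_t\le K$.

**Lemma 3.** *$Q(y\text{ is good})\ge0.7$.*

*Proof.* Under $Q$, the signs $y_t,\dots,y_T$ are exchangeable given $\mathcal F_{t-1}$. Hence $\theta_t=\mathbb E_Q[y_T\mid\mathcal F_{t-1}]$ is a nonnegative martingale. For $s\ge u$, the ratio (7) is at most $(1-\mu)/(1+\mu)$. Comparison with a geometric distribution gives $\mathbb E_QY_T\le u+1/\mu\le2u$, so $\theta_1\le2\mu$. By Doob's maximal inequality,
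$$Q\big(\max_t\theta_t>20\mu\big)\le0.1.$$
The martingale $Y_t-\sum_{s\le t}\theta_s$ has variance at most $t$. By Kolmogorov's inequality, the probability that it reaches $u/4$ at some $t<t_1$ is at most $T/(5u^2)\le0.1$.

Outside these two events, every $t\le t_1$ has $Y_{t-1}\le20\mu T/80+u/4=u/2$. This gives $\theta_t\ge(u-Y_{t-1})/(T-t+1)\ge\mu/2$. Thus $Q(\zeta=T)\ge0.8$.

It remains to control $L_t$. If $\beta_t=\theta_t$, then $L_t=L_{t-1}$. Otherwise $\beta_t\le20\mu\le1/2$, and
$$\mathbb E_Q\Big[\frac{L_t}{L_{t-1}}\,\Big|\,\mathcal F_{t-1}\Big]=\frac12\sum_{y=\pm1}\frac{(1+\theta_ty)^2}{1+\beta_ty}=1+\frac{\gamma_t^2}{1-\beta_t^2}\le1+\frac43\gamma_t^2.$$
So $L_t$ is a nonnegative submartingale with $\mathbb E_QL_T\le e^{86}$. Doob's inequality gives $Q(\max_tL_t>K)\le0.1$. □

In the next two lemmas we condition on the entire path $y\in\mathcal E$. The trials are then independent. Given also the past of trial $i$, its next step satisfies
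$$\mathbb E[1+\theta_{i,t}z_{i,t}]=1+\beta_ty_t,\qquad\operatorname{Var}(1+\theta_{i,t}z_{i,t})=\theta_{i,t}^2-\beta_t^2.\tag{10}$$
In particular, $M_{i,t}$ stopped at $\tau_i$ is a martingale that starts at $1$.

**Lemma 4.** *Given a good path $y$, there is a winner with probability at least $1-\exp\big(-\sum_{i\in I}m_i/(2K)\big)$.*

*Proof.* On $\mathcal E$ the first stopping rule never applies, so a failed trial has $M_{i,\tau_i}\le1/2$. A successful trial has $M_{i,\tau_i}=L_{\tau_i}/m_i\le K/m_i$. Optional stopping gives
$$1\le\frac12+\frac K{m_i}\Pr(\text{trial }i\text{ succeeds}\mid y).$$
Trial $i$ thus succeeds with probability at least $m_i/(2K)$. Independence finishes the proof. □

The same martingale shows that trials are short on average.

**Lemma 5.** *For every $y\in\mathcal E$ and every $i$, we have $\mathbb E[\min(\tau_i,\zeta)\mid y]\le C/\mu^2$.*

*Proof.* Consider a step $t\le\min(\zeta,t_1)$ that the trial takes, and condition on the past of the trial. Write $V=1+\theta_{i,t}z_{i,t}$ and $\bar V=1+\beta_ty_t$, so that $M_{i,t}/M_{i,t-1}=V/\bar V$. Both $V$ and $\bar V$ lie in $[0,2]$, and $\mathbb EV=\bar V$. By (8) and (10),
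$$1-\mathbb E\sqrt{V/\bar V}=\frac12\,\mathbb E\,\frac{(V-\bar V)^2}{\bar V\,(\sqrt V+\sqrt{\bar V})^2}\ge\frac{\theta_t^2-\beta_t^2}{32}\ge\frac{\gamma_t\mu}{64}=\frac2{t+t_0}.$$
It follows by induction that, for $t\le\min(\zeta,t_1)$,
$$\mathbb E\big[\sqrt{M_{i,t}}\;\mathbf 1\{\tau_i>t\}\mid y\big]\le\prod_{s=1}^t\Big(1-\frac2{s+t_0}\Big)\le\prod_{s=1}^t\Big(1-\frac1{s+t_0}\Big)^2=\Big(\frac{t_0}{t+t_0}\Big)^2.$$
Since $M_{i,t}>1/2$ when $\tau_i>t$, we get $\Pr(\tau_i>t\mid y)\le\sqrt2\,(t_0/(t+t_0))^2$ for these $t$.

For $t_1<t<\zeta$, we use the bound at $t_1$. As $t\le80t_1$, the same inequality holds with an extra factor $80^2$. Summing over $0\le t<\zeta$ gives at most $80^2\sqrt2\,(1+t_0)\le C/\mu^2$. □

Let $\Delta_i=(Z_{i,\sigma_i}+Y_{\sigma_i})_+$, which is zero for $i\notin I$. It bounds how far above $-Y_T$ the walk of a non-winning expert ends because of its trial.

**Lemma 6.** *For every $i$, we have $\mathbb E_Q[\Delta_i\,\mathbf 1\{\zeta=T\}]\le C/\mu$.*

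*Proof.* Let $\sigma=\min(\sigma_i,\zeta)$. By Lemma 5, $\mathbb E_Q\sigma\le C/\mu^2$. Under $Q$ and given $\mathcal F_{t-1}$, on the event $t\le\sigma$, the increment $z_{i,t}+y_t$ has mean $(1+\beta_t/\theta_{i,t})\theta_t\le40\mu$ and variance at most $4$. Separating the drift from the martingale part gives
$$\mathbb E_Q(Z_{i,\sigma}+Y_\sigma)_+\le40\mu\,\mathbb E_Q\sigma+2\sqrt{\mathbb E_Q\sigma}\le C/\mu.$$
Finally, $\sigma=\sigma_i$ when $\zeta=T$. □

We can now bound the lead of the winner over $D$.

**Lemma 7.** *Suppose that $\sum_{i\in I}m_i$ is at least a positive absolute constant. Then, with probability at least $c\,H_T(u)$, there is a winner $i^*$ and*
$$G_{i^*,T}-G_{D,T}\ge(1-D(i^*))\,\frac{u+v_{i^*}}2-\frac C\mu.$$

*Proof.* By Lemmas 3 and 4, with $Q$-probability at least $2c$ the path is good and there is a winner. By Lemma 6 and Markov's inequality, for large enough $C$, the event that $\zeta=T$ and $\sum_jD(j)\Delta_j>C/\mu$ has $Q$-probability at most $c$. Since $\Pr(\mathcal E)=H_T(u)$, with probability at least $c\,H_T(u)$ the event $\mathcal E$ occurs, there is a winner, and $\sum_jD(j)\Delta_j\le C/\mu$. Assume that all three hold.

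Let $X_j=\sum_t\varepsilon_{j,t}$. Consider the sign sequences that can follow time $\tau^*$. Those with sum at least $v_{i^*}-Z_{i^*,\tau^*}$ and those with sum at least $u-Y_{\tau^*}$ form nested sets. The two sets have equal probability, because $P_{i^*,\tau^*}=P_{\tau^*}$, so they coincide. The winner copies $y$ after $\tau^*$, and hence $X_{i^*}\ge v_{i^*}$.

Every other expert has $X_j=Z_{j,\sigma_j}+Y_{\sigma_j}-Y_T\le\Delta_j-u$. The claim now follows from
$$G_{i^*,T}-G_{D,T}=\frac12\sum_{j\ne i^*}D(j)\,(X_{i^*}-X_j).\qquad\square$$

It remains to choose the levels and apply (9).

*Proof. (Theorem 4)* Let $I=\{i:\pi_i\ge1/(2N)\}$ and $\ell=\Lambda+\ln N$. Then $\sum_{i\in I}\pi_i\ge1/2$, and $k_i\le\ln(2N)$ for $i\in I$.

If $3\ell>c_0T$, then $F(k_i)\le2\sqrt{T\ell}\le C\ell^{3/2}/\sqrt T$ for $i\in I$. The theorem then holds because regrets are nonnegative. So assume $3\ell\le c_0T$. Using Lemma 2, set
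$$k_i'=k_i-\tfrac12\ln(1+k_i/\Lambda),\qquad u=a(\Lambda+1),\qquad v_i=a(\Lambda+1+k_i').$$
Since $0\le k_i'\le k_i$, all the arguments of $a(\cdot)$ lie in $[2,3\ell]$, and the levels meet the requirements of the construction. Lemma 2 gives
$$m_i\ge c\,e^{-k_i'}\sqrt{\frac\Lambda{\Lambda+k_i}}=c\,\pi_i,\qquad H_T(u)\ge\frac{c\,e^{-\Lambda}}{\sqrt\Lambda}=cB\sqrt{\frac\Lambda T},\qquad\frac1\mu\le\sqrt{\frac T\Lambda}.$$
In particular, Lemma 7 applies.

Writing $s=\sqrt{1+k_i/\Lambda}$, we have
$$\sqrt{\Lambda+k_i}-\sqrt{\Lambda+k_i'}\le\frac{k_i-k_i'}{\sqrt{\Lambda+k_i}}=\frac{\ln s}{s\sqrt\Lambda}\le\frac1{\sqrt\Lambda}.$$
Together with the lower bound on $a(\lambda)$, this gives $(u+v_i)/2\ge F(k_i)-C\cdot\mathrm{err}$ for every $i\in I$.

Now let
$$\delta=\min_{i\in I}\big[(1-D(i))F(k_i)-R_{i,A,T}\big].$$
The random variable $G_{A,T}-G_{D,T}+B$ is nonnegative by the assumption on $A$, and it has mean $B$ by (9). On the event of Lemma 7, it is at least
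$$G_{i^*,T}-R_{i^*,A,T}-G_{D,T}\ge\delta-C\cdot\mathrm{err}.$$
That event has probability at least $cB\sqrt{\Lambda/T}$, so
$$(\delta-C\cdot\mathrm{err})\;cB\sqrt{\Lambda/T}\le B.$$
Therefore $\delta\le C\cdot\mathrm{err}+c^{-1}\sqrt{T/\Lambda}$, which proves the theorem. □
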